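# Many Factors for the Price of One: Optimal Adaptive Design and Evidence for Joint Equivalence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A multifactor experiment should stop once its vector of $q$ treatment effects is known to be negligible. We optimize the design and the e-value for this task over all adaptive experiments, with $q$ allowed to grow. Let $\Delta$ be a small equivalence margin and $\rho$ the separation between the hypotheses. With $n$ runs, a two-stage design attains the worst-case evidence growth $n\rho^2/2$ of a one-factor experiment, including the constant. This holds whenever $\log 2q=o(n\Delta^2)$, and for every $q$ in the local regime $\rho=o(\Delta)$, $n\rho^2\ge1$. Fixed designs collect a vanishing fraction of this evidence when $q\gg n\Delta^2$ and $\rho\asymp\Delta$. We also find the exact price of dimension. When no factor is active and $1\ll\log q\ll\log(1/\alpha)$, the best anytime-valid level-$\alpha$ procedure uses on average $2\Delta^{-2}\{\sqrt{\log(1/\alpha)}+(1+o(1))\sqrt{\log q}\}^2$ runs. For $q=o(n)$, a vanishing fraction of adaptive runs suffices, so the experiment is also asymptotically A-, D- and E-optimal. Under a trace budget we obtain the adaptive minimax growth in closed form.

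## 1 Introduction

A factorial experiment estimates each of $q$ main effects as precisely as if all its runs had been spent on that factor. The classical joint test does not share this economy. To abandon an experiment because the effect vector $\psi$ is negligible as a whole, one naturally uses $\|\hat\psi\|^2$, whose noise grows with $q$.

Yu, Zhao and Zhu (2026) posed this problem as a single optimization over designs and e-values, testing $\|\psi\|\ge\Delta$ against $\|\psi\|\le\Delta-\rho$. For fixed $q$ and prespecified designs, they showed that an isotropic design with a radial e-value is asymptotically minimax and is also optimal for estimation. Under a batchwise criterion they found no gain from adaptation.

Two difficulties remain. Online effects are small, so $q$ may exceed $n\Delta^2$ even when traffic is plentiful, and fixed designs then collect little evidence. Moreover, the batchwise criterion takes a new worst case in every batch, whereas the true $\psi$ does not move. It therefore does not determine what an adaptive experiment can achieve.

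Our approach rests on one observation. The log-likelihood of a null parameter $\psi$ depends on the responses through $S^\top\psi$, where $S$ is the score. Standard methods maximize or average over the unknown $\psi$, and pay for its dimension in doing so. But $S^\top\psi$ is proportional to the mean response at a treatment pointing along $S$. The experimenter can measure it by running that treatment.

**Related work.** We use the growth criterion of Grünwald, de Heide and Koolen (2024). The dimension penalty for fixed Gaussian designs is classical (Ingster and Suslina, 2003). Kiefer (1958) showed that randomization can beat symmetric designs for testing.

The closest results concern orders of magnitude. Arias-Castro (2012) showed that repeated random sign vectors detect a signal once $n\Delta^2\to\infty$, and that adaptation does not improve this order. On a Euclidean design region, Maiti, Xu and Jamieson (2026) estimate $\|\psi\|$ to accuracy $\rho$ with $O(\rho^{-2}\log(1/\alpha))$ runs, in our normalization. Meisami (2026) separates the orders for fixed, randomized and adaptive designs. That paper also gives a two-stage estimator whose second direction depends on the first-stage data. These works do not determine the optimal constant, the range of $q$ in which it is attained, or its compatibility with efficient estimation.

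Chernoff (1959) obtained optimal constants for a fixed testing problem as $\alpha\to0$. Finite-sample procedures for linear models pay an additional dimension or Gaussian-width term (Jedra and Proutiere, 2020; Katz-Samuels et al., 2020).

Several of our tools have earlier sources. The follow-up direction is the steepest ascent of Box and Wilson (1951), and its cost is measured by the norm of Elfving (1952). The correction for noise in an exponent appears in Ceperley and Dewing (1999). Our random aliasing is the sketch of Charikar, Chen and Farach-Colton (2002).

**Our contributions.** First, we show that the one-factor growth rate is attainable with exponentially many factors, and with arbitrarily many in the local regime (Theorem 1).

Second, we prove a converse over all adaptive designs. At full separation it gives the exact second-order term and shows that $\log q=o(n\Delta^2)$ is necessary (Theorem 2). We then obtain the optimal expected stopping time to the same precision (Theorem 6).

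Third, we establish double optimality for testing and estimation in high dimension (Theorem 3). We also solve the adaptive problem under the trace budget of Yu et al. (Theorem 4), and extend the construction to arbitrary null hypotheses (Theorem 5). Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Setup

At run $t$ the experimenter chooses $x_t$ in a region $\mathcal X$, using the past data and an independent random seed, and observes
$$Y_t=x_t^\top\psi+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}{\sim}N(0,1).$$
Unless stated otherwise, $\mathcal X=[-1,1]^q$. For $0<\rho\le\Delta$ the hypotheses are
$$\mathcal H_0:\|\psi\|\ge\Delta,\qquad \mathcal H_1:\|\psi\|\le r:=\Delta-\rho .$$
Write
$$S_t=\sum_{i\le t}x_iY_i,\qquad M_t=\sum_{i\le t}x_ix_i^\top,\qquad \ell_t(\psi)=S_t^\top\psi-\tfrac12\psi^\top M_t\psi .$$
We use the abbreviations
$$h=\sqrt n\,\Delta,\qquad D=\Delta^2-r^2,\qquad u=\sqrt{2+2\log 2q},\qquad L=\log(1/\alpha).$$
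Limits are taken along sequences in which all of $n,q,\Delta,\rho,\alpha$ may vary.

The model of Yu et al. also contains nuisance terms $z^\top\lambda+(x\otimes z)^\top\theta$. Running each treatment at a pair of blocking profiles $z,-z$ and averaging removes them. The result is our model with $n/2$ runs and parameter $\sqrt2\psi$, so $n\Delta^2$ and $n\rho^2$ are unchanged. Our converses apply with the nuisance set to zero. Thus all asymptotic results below hold in their model whenever such pairs can be run.

### 2.2 Evidence Growth over Adaptive Designs

An e-variable is a statistic $E\ge0$ with $\mathbb E_\psi E\le1$ on $\mathcal H_0$. The expectation includes any randomization of the design. Its *growth* is $\inf_{\|\psi\|\le r}\mathbb E_\psi\log E$. Let $\Gamma_n(\rho)$ be the supremum of the growth over all $n$-run adaptive designs and all their e-variables.

We use the following standard bound.

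**Lemma 1 (Entropy bound).** *Let $\tau$ be a stopping time with $\mathbb E_{\psi_1}\tau<\infty$. Let $E\ge 0$ be determined at time $\tau$, with $\mathbb E_\psi[E;\tau<\infty]\le1$ on $\mathcal H_0$. For every prior $\pi$ on $\mathcal H_0$,*
$$\mathbb E_{\psi_1}\log E\le-\mathbb E_{\psi_1}\log\int e^{\ell_\tau(\psi)-\ell_\tau(\psi_1)}\,d\pi(\psi).$$
*For a point mass at $\psi$, the right side is $\frac12\mathbb E_{\psi_1}(\psi-\psi_1)^\top M_\tau(\psi-\psi_1)$.*

Taking $\psi_1=re_1$ and $\psi=\Delta e_1$ gives
$$\Gamma_n(\rho)\le n\rho^2/2.\tag{1}$$
We call this the *one-factor rate*. It is the growth available to an experimenter who is told the only possibly active factor and its sign.

## 3 Limits of Fixed Designs and the Optimal e-Value

### 3.1 Adaptation Is Necessary

**Proposition 1.** *(i) Every deterministic nonadaptive design has growth at most $2h^4/q$.*

*(ii) If $h\to\infty$ and $q/h^2\to\infty$, every randomized nonadaptive design has growth at most $(1+o(1))h^2/8$.*

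Thus, for $\rho=\Delta$ and $q\gg h^2\gg1$, a fixed design attains a vanishing fraction of (1). Randomization alone attains at most a quarter of it. Part (i) is the familiar dimension penalty expressed as evidence growth.

### 3.2 Joint Optimal Design and Inference

Split the runs as $n=n_1+n_2$. Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\mathcal X$; for the cube it is $\|\cdot\|_\infty$. Given a vector $v$ computed from the first stage, the *follow-up along $v$* makes $n_2$ runs at $v/\|v\|_{\mathcal X}$, or at $0$ if $v=0$. With $\bar Y$ their mean response, put
$$U=\|v\|_{\mathcal X}\bar Y,\qquad J=\|v\|_{\mathcal X}^2/(2n_2).$$
Given the first stage, $U\sim N(v^\top\psi,2J)$. Hence, for every $\psi$,
$$\mathbb E_\psi[e^{-U-J}\mid\text{first stage}]=e^{-v^\top\psi}.\tag{2}$$
An e-variable may therefore contain the unknown parameter linearly in its exponent, at a cost $\mathbb EJ$ in growth.

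Let the first stage consist of $n_1$ independent uniform sign vectors, with score $S$. Define
$$\sigma^2=1+3\Delta^2,\qquad B=n_1r+\sigma u\sqrt{n_1},\qquad V=n_1\sigma^2\Delta^2+B^2/n_2,\qquad \gamma=n_1D/V.$$
Follow up along $v=\gamma S$, and set
$$E^*=\exp\{n_1\Delta^2(\gamma-\sigma^2\gamma^2/2)-U-J\}.\tag{3}$$

**Theorem 1 (The one-factor rate is attainable).**

*(i) For all $n,q$ and $0<\rho\le\Delta$,*
$$\frac{n\rho^2}{2}\Big(1-\frac{5u}{h}-3\Delta^2\Big)\le\Gamma_n(\rho)\le\frac{n\rho^2}{2}.$$
*When positive, the lower bound is achieved by $E^*$ with a suitable split of the runs.*

*(ii) If $\Delta\to0$, $\rho/\Delta\to0$ and $n\rho^2\ge1$, then $\Gamma_n(\rho)\sim n\rho^2/2$, with no restriction on $q$.*

The constant comes from an allocation identity. Up to the error terms, the growth of $E^*$ is $D^2/\{2(\Delta^2/n_1+r^2/n_2)\}$. This is largest at $n_1:n_2=\Delta:r$, where it equals $n\rho^2/2$. The theorem allows $q\gg n$, when $\psi$ is not even estimable.

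### 3.3 The Exact Price of Dimension

The error in Theorem 1(i) involves $\sqrt{\log q}$. At full separation, no amount of adaptation removes this term.

**Theorem 2 (Sharp second-order term).** *Suppose $q\to\infty$ and $\log q=o(h^2)$. Then*
$$\Gamma_n(\Delta)\le \frac{h^2}{2}-(1+o(1))\,h\sqrt{2\log q},$$
*with equality if $\Delta^2h=o(\sqrt{\log q})$.*

*Moreover, along any sequence with $\Delta\to0$ and $h\to\infty$,*
$$\Gamma_n(\Delta)\sim h^2/2\quad\text{if and only if}\quad\log q=o(h^2).$$

The converse rests on a dichotomy. If two columns of the realized design are correlated, some two-factor effect is poorly measured. If all columns are nearly orthogonal, some score coordinate reaches $\sqrt{2n\log q}$ by chance, however the runs were chosen. That coordinate then imitates an active factor.

## 4 Double Optimality for Testing and Estimation

### 4.1 Two-Level Factorial Designs

The construction above can devote a constant fraction of the runs to one direction, which harms estimation. A different e-variable avoids this. It follows up along a clipped score and handles large coordinates directly.

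**Theorem 3 (Double optimality).** *Suppose $\Delta=O(1)$, $q=o(n)$ and $\log2q=o(h^2)$. For every sequence $\rho\in(0,\Delta]$ there is a two-stage design, with all runs in $\{\pm1\}^q$, that has both of the following properties.*

*(i) It has an e-variable with growth $(1-o(1))n\rho^2/2$.*

*(ii) Its first $n_1=(1-o(1))n$ runs form a fixed orthogonal array, so that $S_{n_1}/n_1\sim N(\psi,I_q/n_1)$.*

Every design has $\operatorname{tr}M_n\le nq$, and this one has $M_n\succeq n_1I_q$. Its A-, D- and E-efficiencies are therefore at least $n_1/n\to1$. By (1), it is also asymptotically minimax for testing among all adaptive designs. The double optimality of Yu et al. thus persists far beyond the range in which a fixed design can provide it.

### 4.2 The Value under a Trace Budget

Yu et al. compare designs subject only to $\operatorname{tr}M_n\le nq$. Let $\Gamma_n^{\rm tr}(\rho)$ be the optimal growth over adaptive designs that satisfy this constraint almost surely.

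**Theorem 4 (Adaptive minimax growth).** *Fix $r/\Delta\in[0,1)$. Suppose $q\to\infty$, $h\to\infty$ and $q=o(n)$. Then*
$$\Gamma_n^{\rm tr}(\rho)\sim F_n(r,\Delta):=\frac{nD}{2}-\frac q2\log\Big(1+\frac{nr^2D}{q\Delta^2}\Big).$$
*This value is attained by an orthogonal array followed by $o(n)$ runs at one adaptively chosen point.*

The ratio of $F_n$ to $n\rho^2/2$ rises from $(1+r/\Delta)^2$ when $h^2\ll q$ to $(\Delta+r)/\rho$ when $h^2\gg q$. Within this design class, adaptation can therefore beat the fixed-design bound by an arbitrarily large factor, at no first-order cost in estimation. The batchwise no-gain result of Yu et al. does not extend to the evidence of the whole experiment.

### 4.3 Arbitrary Null Hypotheses

Let $\mathcal X$ be any symmetric convex body. Replace $\mathcal H_0$ by any nonempty set $\Theta_0$, and take a simple alternative, translated to $0$. Define
$$\mathcal I=\sup_\xi\inf_{\psi\in\Theta_0}\int(x^\top\psi)^2d\xi(x),\qquad \kappa^2=\sup_{m;\ x_1,\dots,x_m\in\mathcal X}\frac1m\,\mathbb E\Big\|\sum_{i\le m}g_ix_i\Big\|_{\mathcal X}^2 .$$
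Here $\xi$ ranges over probability measures on $\mathcal X$, and the $g_i$ are independent standard normal. Thus $\mathcal I/2$ is Chernoff's information number, and $\kappa$ is a Gaussian type-2 constant of the design region.

**Theorem 5 (Chernoff's bound for any null).** *The optimal $n$-run growth lies between*
$$\frac{n\mathcal I}{2}-\kappa\sqrt{n\mathcal I}-(q^2+1)\mathcal I\qquad\text{and}\qquad\frac{n\mathcal I}{2}.$$

The last term of the lower bound comes only from rounding $\xi$ to whole runs. The complexity of $\Theta_0$ does not appear. For a Euclidean ball $\kappa=1$, and for the cube $\kappa\le u$. Theorem 2, with $\Delta$ small, shows that the coefficient of $\kappa\sqrt{n\mathcal I}$ cannot be reduced in general.

## 5 Sequential Implementation and Anytime-Validity

Run independent batches of the design in Theorem 1, and multiply their e-variables. Under $\mathcal H_0$ the product is a nonnegative supermartingale. By Ville's inequality, stopping when it reaches $1/\alpha$ has error probability at most $\alpha$ under continuous monitoring.

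More generally, a level-$\alpha$ procedure is an adaptive design with a stopping time $\tau\le\infty$ such that $\mathbb P_\psi(\tau<\infty)\le\alpha$ on $\mathcal H_0$. Let $N_\alpha(\rho)$ be the infimum of $\sup_{\|\psi\|\le r}\mathbb E_\psi\tau$ over all such procedures.

**Theorem 6 (Optimal expected stopping time).**

*(i) Always $N_\alpha(\rho)\ge2L/\rho^2$. If $\alpha\to0$, $\Delta\to0$, and either $\log2q=o(L)$ or $\rho=o(\Delta)$, then*
$$N_\alpha(\rho)\sim2L/\rho^2 .$$

*(ii) If $q\to\infty$, $\log q=o(L)$ and $\Delta^2\sqrt L=o(\sqrt{\log q})$, then*
$$N_\alpha(\Delta)=\frac{2}{\Delta^2}\Big\{\sqrt L+(1+o(1))\sqrt{\log q}\Big\}^2 .$$

*Both values are attained by products of two-stage e-variables.*

## 6 Conclusion

With a follow-up stage, a joint equivalence test has the same first-order cost as a one-factor test over a very large range of $q$. At full separation we have determined both that range and the remaining price of dimension.

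The results assume additive treatment effects and Gaussian errors of known variance. We have not determined the second-order term for $r>0$. Nor have we determined the leading constant when $\rho\asymp\Delta$ and $\log q\gtrsim n\Delta^2$.

## Appendix: Proofs

### A.1 Lemma 1 and Proposition 1

For Lemma 1, a change of measure gives $\mathbb E_{\psi_1}[E\int e^{\ell_\tau(\psi)-\ell_\tau(\psi_1)}d\pi]\le1$. Apply Jensen's inequality. The point-mass formula follows by optional stopping.

For Proposition 1 it suffices to bound $\mathbb E_0\log E$.

(i) The $k=\lceil q/2\rceil$ smallest eigenvalues $\lambda_i$ of $M_n$ are at most $2n$. Give $\psi$ independent uniform coordinates $\pm\Delta/\sqrt k$ along their eigenvectors, and put $a_i^2=\lambda_i\Delta^2/k$. Let $g\sim N(0,1)$. By Lemma 1 and $\log\cosh t\ge t^2/2-t^4/12$,
$$\mathbb E_0\log E\le\sum_i\{a_i^2/2-\mathbb E\log\cosh(a_ig)\}\le\sum_i a_i^4/4\le2h^4/q .$$

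(ii) Fix $\epsilon>0$. Take $\pi=N(0,\omega I_q)$ with $\omega=(1+\epsilon)\Delta^2/q$, so that $\pi(\|\psi\|<\Delta)\le e^{-cq}$ for some $c=c(\epsilon)>0$. The variable $E'=\min(1+E,e^{h^2})$ eventually has mean at most 3 under the mixture law $P_\pi$. With $s_i$ the eigenvalues of $\omega M_n$,
$$\mathbb E_0\log E'-\log3\le{\rm KL}(P_0\|P_\pi)=\tfrac12\mathbb E\sum_i\Big\{\log(1+s_i)-\frac{s_i}{1+s_i}\Big\}\le\frac{(1+\epsilon)h^2}{8}.$$
The last step holds because the summand vanishes at zero and has derivative at most $1/4$.

To remove the truncation, let $\ell=\ell_n(\Delta e_1)$. Then $\mathbb E_0[(1+E)e^\ell]\le2$ and $-\ell\le h^2/2+\Delta|S_{n,1}|$. Hence $\mathbb E_0\{\log(1+E)-h^2\}_+\le2+h$. Let $\epsilon\to0$. ∎

### A.2 Theorem 1

**Validity.** Note that $0<\gamma\le D/\Delta^2\le1$, and put $\lambda=\gamma-\gamma^2/2\in(0,\gamma]$. For a uniform sign vector $x$,
$$\mathbb E_\psi e^{-\gamma S^\top\psi}=\{\mathbb E e^{-\lambda(x^\top\psi)^2}\}^{n_1}.$$
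The right side increases when $\psi$ is shrunk along its ray. Shrink it to squared norm $t=\min(\|\psi\|^2,\Delta^2)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\mathbb E(x^\top\psi)^4\le3\|\psi\|^4$, the expression in braces is at most $\exp(-\lambda t+\frac32\gamma^2\Delta^4)$. With (2) and (3), this gives, for every $\psi$,
$$\mathbb E_\psi E^*\le\exp\{n_1\lambda(\Delta^2-\|\psi\|^2)_+\}.\tag{4}$$
In particular, $E^*$ is an e-variable.

**Growth.** Let $\|\psi\|\le r$. For each $j$,
$$S_j-n_1\psi_j=\sum_{t\le n_1}\Big(x_{tj}\varepsilon_t+\sum_{k\ne j}x_{tj}x_{tk}\psi_k\Big)$$
is sub-Gaussian with variance proxy $n_1(1+\|\psi\|^2)$. A union bound gives, for $t\ge0$,
$$\mathbb P_\psi\big\{\|S-n_1\psi\|_\infty^2>n_1(1+\|\psi\|^2)(2\log2q+t)\big\}\le e^{-t/2}.\tag{5}$$
Integrating and using Minkowski's inequality,
$$(\mathbb E_\psi\|S\|_\infty^2)^{1/2}\le n_1\|\psi\|+u\sqrt{n_1(1+\|\psi\|^2)}\le B.\tag{6}$$
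Since $\mathbb E_\psi U=\gamma n_1\|\psi\|^2$, the growth is at least
$$G:=\gamma n_1D-\frac{\gamma^2V}{2}=\frac{\gamma^2V}{2}\ge\frac{D^2}{2\sigma^2\{\Delta^2/n_1+(r+u/\sqrt{n_1})^2/n_2\}}.\tag{7}$$

For later use, note that $\operatorname{Var}(Y_tx_t^\top\psi)\le\|\psi\|^2+2\|\psi\|^4\le\sigma^2\Delta^2$. Together with (6), this gives
$$\mathbb E_\psi J\le G,\qquad\operatorname{Var}_\psi U\le\gamma^2V=2G.\tag{8}$$

**Part (i).** Put $\delta=u/h$. We may assume $\delta\le1/4$ and $\Delta\le1$, since otherwise the lower bound is negative. Then $n\ge16u^2>50$. Take
$$\bar r=r+2\delta\Delta\le3\Delta/2,\qquad n_2=\lceil n\bar r/(\Delta+\bar r)\rceil .$$
It follows that
$$n_1\ge\Big(1-\frac5{2n}\Big)\frac{n\Delta}{\Delta+\bar r}\ge \frac n4,$$
so $r+u/\sqrt{n_1}\le\bar r$. Also $\Delta+\bar r\le(1+2\delta)(\Delta+r)$. By (7),
$$G\ge\frac{n\rho^2}{2}\cdot\frac{1-5/(2n)}{\sigma^2(1+2\delta)^2}.\tag{9}$$
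Since $5/(2n)\le\delta$, the lower bound follows. The upper bound is (1). Inequality (9) also gives $G\ge n\rho^2/20$.

**Part (ii).** Put $\Lambda=2n\rho\Delta$ and $k=\lceil(\Delta/\rho)^4e^{2\Lambda}\rceil$. Independently give each factor $j$ a uniform group $\iota(j)\in\{1,\dots,k\}$ and a uniform sign $s_j$. Execute a run $\tilde x\in[-1,1]^k$ as $x_j=s_j\tilde x_{\iota(j)}$. This is a $k$-factor experiment with effects $\tilde\psi_i=\sum_{\iota(j)=i}s_j\psi_j$. Expanding the square gives
$$\mathbb E\|\tilde\psi\|^2=\|\psi\|^2,\qquad\operatorname{Var}\|\tilde\psi\|^2\le2\|\psi\|^4/k .$$
Use $E^*$ for this experiment, with $k$ in place of $q$.

Under $\mathcal H_0$, the variable $X=(1-\|\tilde\psi\|^2/\|\psi\|^2)_+\in[0,1]$ has mean at most $\sqrt{2/k}$. Since $n_1\lambda\Delta^2\le n_1D\le\Lambda$, inequality (4) gives
$$\mathbb E_\psi E^*\le\mathbb Ee^{\Lambda X}\le1+\Lambda e^\Lambda\sqrt{2/k}\le e^{3n\rho^3/\Delta}.$$
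So $E^*e^{-3n\rho^3/\Delta}$ is an e-variable.

Under $\mathcal H_1$, apply the first inequality of (6) conditionally on the grouping, and then use Minkowski's inequality. This again gives $\mathbb E\|S\|_\infty^2\le B^2$, so (7) and (9) hold with $k$ in place of $q$. Now $\Delta/\rho\le h$, whence $\log k=O(n\rho\Delta+\log h)=o(h^2)$. The growth is therefore at least $G-3n\rho^3/\Delta\sim n\rho^2/2$.

Finally, (8) remains valid with $2G+1$ in place of $2G$. Indeed, for $k\ge4$ we have $\mathbb E(\|\tilde\psi\|^2+2\|\tilde\psi\|^4)\le\sigma^2\Delta^2$. The conditional mean of $U$ given the grouping has variance at most $2\Lambda^2/k\le1$. ∎

### A.3 Theorem 2

Write $\mu=\sqrt{2\log q}$, and let $\|\cdot\|_{\max}$ denote the largest absolute entry of a matrix. For jointly Gaussian variables, the next lemma is a classical fact in the spirit of Berman (1964). Here the correlations may be chosen adaptively. The division into time slices follows the multiscale second-moment method of Kistler (2015).

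**Lemma A.1.** *Let $W$ be a standard Brownian motion and $x(t)\in[-1,1]^q$ a predictable process. Put*
$$s(t)=\int_0^tx\,dW,\qquad R(t)=\int_0^tx(t')x(t')^\top dt'.$$
*If $q\to\infty$ and $\|R(1)-I\|_{\max}\to0$ in probability, then $\max_js_j(1)\ge(1-o_P(1))\mu$.*

*Proof.* Fix $\delta\in(0,1/2)$ and an integer $m>3/\delta^2$. Put $\lambda=(1-\delta)\mu$ and
$$a_j=e^{\lambda s_j-\lambda^2R_{jj}/2},\qquad Z=\frac1q\sum_ja_j,\qquad p_j=\frac{a_j}{qZ}.$$
Then $\mathbb EZ(t)=1$. We show by induction on $i\le m$ that $\mathbb E|\log Z(i/m)|=o(\log q)$. This is clear for $i=0$. Assume it at $t_0=i/m$. Put $t_1=t_0+1/m$ and $\tilde R(t)=R(t)-R(t_0)$.

*Step 1: a submartingale.* On $[t_0,t_1]$ define
$$C_{jk}=e^{\lambda^2\tilde R_{jk}},\qquad \Phi=\sum_{j,k}a_ja_kC_{jk},\qquad \nu_{jk}=a_ja_kC_{jk}/\Phi,\qquad \bar x=\sum_{j,k}\nu_{jk}x_j.$$
Itô's formula gives
$$d\log\Phi=2\lambda\bar x\,dW+2\lambda^2\Big(\sum_{j,k}\nu_{jk}x_jx_k-\bar x^2\Big)dt .$$
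The matrix $C$ is positive semidefinite, by the Schur product theorem. Apply the Cauchy–Schwarz inequality for $C$ to the vectors $(a_jx_j)$ and $(a_j)$. It shows that the drift is nonnegative, so $\mathbb E\log\Phi(t_1)\ge\mathbb E\log\Phi(t_0)$. Equivalently,
$$\mathbb E\log Z(t_1)\ge\mathbb E\log Z(t_0)-\tfrac12\mathbb EA,\qquad A:=\log\sum_{j,k}p_j(t_1)p_k(t_1)C_{jk}(t_1).\tag{10}$$
We always have $A\le\lambda^2/m$.

*Step 2: no weight is large.* At time $t_1$, the sum $\sum_je^{\mu s_j-\mu^2R_{jj}/2}$ has mean $q$. Hence, uniformly in $j$,
$$\log a_j=\frac\lambda\mu\Big(\mu s_j-\frac{\mu^2R_{jj}}2\Big)+\frac{\lambda(\mu-\lambda)}2R_{jj}\le(1-\delta^2+o_P(1))\log q .$$
By Jensen's inequality,
$$\log Z(t_1)\ge\log Z(t_0)+\lambda\sum_jp_j(t_0)\{s_j(t_1)-s_j(t_0)\}-\frac{\lambda^2}{2m}.$$
The middle term has second moment at most $\lambda^2$. With the induction hypothesis, $\log Z(t_1)\ge-(1/m+o_P(1))\log q$. Therefore
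$$e^{\lambda^2/m}\max_jp_j(t_1)\le q^{-\delta^2+3/m+o_P(1)}\to0\quad\text{in probability}.\tag{11}$$

*Step 3: few correlations are large.* Fix $\eta>0$, and suppose $\|R(1)-I\|_{\max}\le\eta^2/2$. For a given $j$, let $\mathcal N=\{k:\tilde R_{jk}(t_1)>\eta\}$, and let $\mathbf 1_{\mathcal N}$ be its indicator vector. Since $0\preceq\tilde R(t_1)\preceq R(1)$, the Cauchy–Schwarz inequality gives
$$\eta^2|\mathcal N|^2\le\tilde R_{jj}(t_1)\,\mathbf 1_{\mathcal N}^\top R(1)\mathbf 1_{\mathcal N}\le|\mathcal N|+\eta^2|\mathcal N|^2/2 .$$
So $|\mathcal N|\le2/\eta^2$, and
$$e^A\le e^{\lambda^2\eta}+2\eta^{-2}e^{\lambda^2/m}\max_jp_j(t_1).$$
By (11), $A\le\lambda^2\eta+\log2$ with probability tending to one. Since $\eta$ is arbitrary and $A\le\lambda^2/m$, we get $\mathbb EA\le o(\log q)$. Combining (10) with $\mathbb E(\log Z)_+\le1$ completes the induction.

*Step 4: conclusion.* Let $Z'$ be $Z(1)$ computed with $\lambda'=(1-2\delta)\mu$ in place of $\lambda$. Then $\mathbb EZ'=1$, and
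$$\log Z(1)\le\log Z'+\delta\mu\max_j\Big\{s_j(1)-\frac{\lambda+\lambda'}2R_{jj}(1)\Big\}.$$
The left side is $o_P(\mu^2)$, and $\min_jR_{jj}(1)\to1$ in probability. So $\max_js_j(1)\ge(1-3\delta/2-o_P(1))\mu$. Let $\delta\to0$. ∎

**Lemma A.2.** *Let $\tau$ and $E$ be as in Lemma 1, with $\psi_1=0$. Suppose $\mathbb E_0|\tau-n|=o(n)$, $q\to\infty$ and $\log q=o(h^2)$. Then*
$$\mathbb E_0\log E\le\tfrac12\Delta^2\mathbb E_0\tau-(1-o(1))h\mu .$$

*Proof.* Let $\pi$ be uniform on the $2q^2$ null points $\pm\Delta e_j$ and $\Delta(\pm e_j\pm e_k)/\sqrt2$, $j<k$. Put $\zeta=\|M_\tau-\tau I\|_{\max}$.

One of the one-factor points has $\ell_\tau\ge\Delta\|S_\tau\|_\infty-\Delta^2\tau/2$. Since $M_{\tau,jj}\le\tau$, some point of the support has $\psi^\top M_\tau\psi\le\Delta^2(\tau-\zeta)$. Its sign can be chosen so that $S_\tau^\top\psi\ge0$. Lemma 1 therefore gives
$$\mathbb E_0\log E\le\tfrac12\Delta^2\mathbb E_0\tau+\log2q^2-\mathbb E_0\max\{\Delta\|S_\tau\|_\infty,\ \Delta^2\zeta/2\}.$$
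Here $\log2q^2=o(h\mu)$. Along any subsequence with $\Delta^2\mathbb E_0\zeta/2\ge h\mu$, we are done. We may thus assume $\mathbb E_0\zeta\le2n\mu/h=o(n)$.

Set the design to zero after time $\tau\wedge n$. Then
$$\|M_{\tau\wedge n}-nI\|_{\max}\le\zeta+|\tau-n|=o_P(n).$$
Under $\psi=0$, realize the responses as the unit increments of a Brownian motion. Hold the design constant on each unit interval, and rescale time to $[0,1]$. Lemma A.1 gives $\mathbb E_0\|S_{\tau\wedge n}\|_\infty\ge(1-o(1))\sqrt n\,\mu$.

Finally, $S_{t\wedge\tau}$ is an $L^2$-bounded martingale. Hence $\mathbb E_0\|S_\tau\|_\infty\ge\mathbb E_0\|S_{\tau\wedge n}\|_\infty$. ∎

**Proof of Theorem 2.** The upper bound is Lemma A.2 with $\tau=n$. For the lower bound, take $r=0$ and $n_2=\lceil nu/h\rceil$ in (7). For large $h$,
$$G=\frac{n_1\Delta^2}{2\sigma^2\{1+u^2/(n_2\Delta^2)\}}\ge\frac{h^2}2-hu-2\Delta^2h^2.\tag{12}$$
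Since $u\sim\mu$, equality follows under the stated condition.

In the last assertion, sufficiency is Theorem 1(i). For necessity, suppose $\Gamma_n(\Delta)\sim h^2/2$ while $\log q\ge ch^2$ along a subsequence. Put
$$\epsilon=\max\{1-2\Gamma_n(\Delta)/h^2,\ 1/h\}\to0,\qquad q'=\lceil e^{\epsilon h^2}\rceil.$$
Eventually $q'\le q$. Setting the other effects to zero turns any $q$-factor procedure into a $q'$-factor procedure. The upper bound for $q'$ factors then gives $\epsilon h^2/2\ge(1-o(1))\sqrt{2\epsilon}\,h^2$, a contradiction. ∎

### A.4 Theorem 3

A Sylvester–Hadamard matrix provides an orthogonal array with $q$ columns and at most $2q$ rows. Replicate it to form a first stage with $M_{n_1}=n_1I$. Put $\theta=\sqrt{n_1}\psi$ and $y=S_{n_1}/\sqrt{n_1}\sim N(\theta,I)$.

**Lemma A.3.** *Let $a\in[0,1]$, and let $T$ be an increasing, piecewise linear bijection of $\mathbb R$ with finitely many pieces. Define*
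$$v_j=\sqrt{n_1}\{y_j-aT(y_j)\},\qquad A=\frac{1-a^2}2n_1\Delta^2+\sum_j\Big\{\frac{y_j^2-T(y_j)^2}2+\log T'(y_j)\Big\}.$$
*Put $b(\psi)=\frac{1-a^2}2n_1(\Delta^2-\|\psi\|^2)$ and $w_j=T(y_j)-y_j+(1-a)\theta_j$. Then*
$$\mathbb E_\psi e^{A-v^\top\psi}=e^{b(\psi)},$$
$$\mathbb E_\psi(A-v^\top\psi)=b(\psi)-\sum_j\mathbb E\Big\{\frac{w_j^2}2+T'(y_j)-1-\log T'(y_j)\Big\}.$$

*Proof.* Let $\varphi$ be the standard normal density. Expanding the squares gives
$$e^{A-v^\top\psi-b(\psi)}=\prod_j\frac{\varphi(T(y_j)-a\theta_j)\,T'(y_j)}{\varphi(y_j-\theta_j)} .$$
Each numerator is a probability density in $y_j$, which proves the first identity. For the second, write $g_j=y_j-\theta_j$, so that $T(y_j)-a\theta_j=g_j+w_j$. Take logarithms and use Gaussian integration by parts, $\mathbb Eg_jw_j=\mathbb E\{T'(y_j)-1\}$. ∎

**Proof of Theorem 3.** Enlarging $r$ to $\max(r,\Delta/h)$ enlarges the alternative and reduces $\rho$ by a factor no smaller than $1-1/h$. So assume $r\ge\Delta/h$. The hypotheses allow us to choose $K\to\infty$ and $n_2=o(n)$ such that $n_1$ is a multiple of the array size and
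$$8\log2q\le K^2=o(n_2\Delta^2).$$
Eventually $K\le n_2$ and $\Delta^2\le n_2$. In Lemma A.3 take
$$a=\sqrt{r/\Delta},\qquad\beta=1/a-1,\qquad T(y)=y+\beta s_K(y),\qquad s_K(y)=\operatorname{sign}(y)(|y|-K)_+.$$
Then $v_j=\sqrt{n_1}(1-a)\{y_j-s_K(y_j)\}$, so $\|v\|_\infty\le\bar v:=\sqrt{n_1}(1-a)K$.

*Two-level follow-up.* Round each $n_2v_j/\bar v$, independently and without bias, to an adjacent point of $\{-n_2,-n_2+2,\dots,n_2\}$. Run any $n_2\times q$ sign matrix with these column sums. Put $U=\bar v\bar Y$. Given the first stage, $U$ has mean $v^\top\psi$, and Hoeffding's lemma gives
$$\mathbb E_\psi[e^{-U}\mid\text{first stage}]\le\exp\Big\{-v^\top\psi+\frac{\bar v^2}{2n_2}+\frac{\bar v^2\|\psi\|^2}{2n_2^2}\Big\}.$$
Define $E=\exp(A-U-\bar v^2/n_2)$. By Lemma A.3 and $\Delta^2\le n_2$,
$$\log\mathbb E_\psi E\le\frac12\Big\{(1-a^2)n_1-\frac{\bar v^2}{n_2^2}\Big\}(\Delta^2-\|\psi\|^2).$$
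The term in braces is nonnegative because $K\le n_2$. So $E$ is an e-variable. Since $1-a\le\rho/\Delta$, the cost $\bar v^2/n_2$ is at most $n\rho^2K^2/(n_2\Delta^2)=o(n\rho^2)$.

*Growth.* Let $\|\psi\|\le r$. We have $|w_j|\le\beta\{(1+a)|\theta_j|+|s_K(g_j)|\}$ and $q\,\mathbb Es_K(g_1)^2\le qe^{-K^2/2}\le1$. By Minkowski's inequality,
$$\sum_j\mathbb Ew_j^2\le\beta^2\{(1+a)\sqrt{n_1}\,r+1\}^2.$$
Also $T'-1-\log T'\le\frac12\beta^2\mathbf 1\{|y|>K\}$, and
$$\sum_j\mathbb P(|y_j|>K)\le4n_1r^2/K^2+2qe^{-K^2/8}\le4n_1r^2/K^2+1.$$
Now use $1-a^2=\rho/\Delta$ and $\beta^2(1+a)^2=\rho^2/(r\Delta)$. Lemma A.3 gives
$$\mathbb E_\psi(A-v^\top\psi)\ge\frac{n_1\rho^2(\Delta+r)}{2\Delta}-\frac{n_1\rho^2r}{2\Delta}-\frac{\rho^2}{r\Delta}\Big(2\sqrt{n_1}\,r+1+\frac{2n_1r^2}{K^2}\Big).$$
Since $\Delta/h\le r\le\Delta$, the right side is at least $n_1\rho^2/2-n\rho^2(3/h+2/K^2)$. This proves (i), and (ii) holds by construction. ∎

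### A.5 Theorem 4

Since $\log(1+x)\le x$, we have $F_n\ge nD^2/(2\Delta^2)\asymp h^2$. Errors of size $o(h^2)$ are therefore negligible.

**Attainability.** Apply Lemma A.3 with
$$T(y)=cy,\qquad c^{-2}=1+\frac{n_1r^2D}{q\Delta^2},\qquad a=\frac{cr^2}{\Delta^2}.$$
Follow up along $v$ in the region $\{\|x\|^2\le q\}$, which respects the trace budget. By (2), $e^{A-U-J}$ is an e-variable.

Here $w_j=(c-a)\theta_j+(c-1)g_j$. For $\|\psi\|\le r$, the lemma gives
$$\mathbb E_\psi(A-U)\ge\frac{n_1}2\{(1-a^2)D-(c-a)^2r^2\}-\frac q2(c^2-1-\log c^2)=F_{n_1}(r,\Delta).$$
Moreover $F_{n_1}\ge F_n-n_2D/2$, and $\mathbb E_\psi J\le\frac n{2n_2}(1+h^2/q)$. Choose $n_2=o(n)$ with $n_2/n\gg h^{-2}+q^{-1}$ and with $n_1$ a multiple of the array size. Both losses are then $o(h^2)$.

**Converse.** If $r=0$, apply Lemma 1 to $\Delta e_j$, where $j$ satisfies $\mathbb E_0M_{n,jj}\le n$. Now let $r>0$, and fix $\epsilon\in(0,1)$. Put
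$$\omega_1=\frac{(1-\epsilon)r^2}q,\qquad\omega_0=\frac{(1+\epsilon)\Delta^2}q,\qquad\delta=\omega_0-\omega_1,\qquad\pi_i=N(0,\omega_iI).$$
Draw $\psi\sim\pi_1$ and run the design, obtaining the transcript $\mathcal D$. The posterior is $N(m,\Sigma)$ with $\Sigma^{-1}=\omega_1^{-1}I+M_n$. Hence $\operatorname{tr}\Sigma^{-1}\le q/\nu$, where $\nu=(\omega_1^{-1}+n)^{-1}$.

The eigenvalues $\sigma_i$ of $\Sigma$ satisfy $\min(\sigma_i,2\nu)\ge2\nu-\nu^2/\sigma_i$. Summing gives $\sum_i\min(\sigma_i,2\nu)\ge q\nu$. Rescaling these truncated eigenvalues therefore yields a positive semidefinite matrix $H=H(\mathcal D)$, commuting with $\Sigma$, such that
$$\operatorname{tr}H=q\delta,\qquad H\preceq(\delta/\nu)\Sigma,\qquad H\preceq2\delta I .$$
Let $\psi'=\psi+\xi$, where $\xi\sim N(0,H)$ given $(\psi,\mathcal D)$. Then $\mathbb E\|\psi'\|^2=q\omega_0$.

Let $\mathbb Q$ be the law of $(\psi',\mathcal D)$. Let $\mathbb P^0$ be the joint law of a parameter drawn from $\pi_0$ and a transcript generated by that parameter. With $f(x)=x-\log(1+x)$,
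$$\begin{aligned}{\rm KL}(\mathbb Q\|\mathbb P^0)&=\mathbb E\,{\rm KL}\{N(m,\Sigma+H)\|N(m,\Sigma)\}+\mathbb E\log\frac{d\pi_1}{d\pi_0}(\psi')\\&\le\frac q2\{f(\delta/\nu)-f(\delta/\omega_1)\}\\&=F_n(\sqrt{1-\epsilon}\,r,\sqrt{1+\epsilon}\,\Delta)=F_n(r,\Delta)+O(\epsilon h^2).\end{aligned}$$

Let $\Omega_1=\{\|\psi\|\le r\}$ and $\Omega_0=\{\|\psi'\|\ge\Delta\}$. Both events have probability $1-O(e^{-cq})$, for some $c>0$ depending on $\epsilon$ and $r/\Delta$. To see this, expand $\|\psi'\|^2=\|\psi\|^2+2\psi^\top\xi+\|\xi\|^2$. Then apply Gaussian and weighted chi-square tail bounds, using $\operatorname{tr}H=q\delta$ and $H\preceq2\delta I$.

Let $E$ be an e-variable with growth $g\ge0$, and put $X=\log(1+E)\ge0$. Then
$$g\,\mathbb P(\Omega_1)\le\mathbb E[X;\Omega_0]+\mathbb E[X;\Omega_1\setminus\Omega_0].$$
Under $\mathbb P^0$, the variable $\exp(X\mathbf 1_{\Omega_0})$ has mean at most 2. By the Donsker–Varadhan inequality, the first term is at most ${\rm KL}(\mathbb Q\|\mathbb P^0)+\log2$.

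For the second term, fix $\|\psi\|\le r$ and put $\ell=\ell_n(\psi)-\ell_n(\Delta e_1)$. Then $\mathbb E_\psi e^{X-\ell}\le2$. The trace budget gives $(\mathbb E_\psi\ell^2)^{1/2}\le2\sqrt q\,h+2qh^2$. So $(\mathbb E_\psi X^2)^{1/2}=O(qh^2)$, uniformly in such $\psi$. By the Cauchy–Schwarz inequality, the second term is $O(qh^2e^{-cq/2})=o(h^2)$.

Thus $g\le F_n+O(\epsilon h^2)+o(h^2)$. Let $\epsilon\to0$. ∎

### A.6 Theorem 5

The upper bound follows from Lemma 1 with point masses, since $\mathbb E_0M_n/n$ is the moment matrix of some $\xi$.

For the lower bound we may assume $\mathcal I>0$. By compactness, upper semicontinuity and Carathéodory's theorem, an optimal $\xi$ exists with at most $d=q(q+1)/2+1$ support points. Put $n_2=\lceil\kappa\sqrt{n/\mathcal I}\rceil$ and $m=n-n_2-d$. If $m\le0$, the claimed lower bound is nonpositive and there is nothing to prove.

Otherwise, run each support point $x$ exactly $\lceil m\xi(x)\rceil$ times. This uses at most $n-n_2$ runs. Their information matrix satisfies $\psi^\top M\psi\ge m\mathcal I$ on $\Theta_0$. Follow up along $v=S$, and put $E=e^{m\mathcal I/2-U-J}$. By (2),
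$$\mathbb E_\psi E=e^{(m\mathcal I-\psi^\top M\psi)/2}\le1\quad\text{on }\Theta_0.$$
Finally,
$$\mathbb E_0\log E\ge\frac{m\mathcal I}2-\frac{n\kappa^2}{2n_2}\ge\frac{n\mathcal I}2-\kappa\sqrt{n\mathcal I}-\frac{(d+1)\mathcal I}2,$$
and $(d+1)/2\le q^2+1$. ∎

### A.7 Theorem 6

We use the following inequality of Lorden (1970). For a random walk with i.i.d. increments $X$ of positive mean, the expected overshoot of any level $b\ge0$ is at most $\mathbb EX_+^2/\mathbb EX$.

Let $X$ be the log e-value of one batch of $m$ runs from Section A.2, with or without aliasing. Suppose its guaranteed growth $G'$ satisfies $G'\ge\max(1,G/2)$. Under $\mathcal H_1$,
$$X\le\mathbb EX+\mathbb EJ-(U-\mathbb EU).$$
By (8) and its aliased version, $\mathbb EX_+^2\le(\mathbb EX+G)^2+2G+1\le14(\mathbb EX)^2$. By Wald's identity and Lorden's inequality, the expected number of runs needed to gain log-evidence $b$ is at most
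$$m(b/G'+14).\tag{13}$$

**Part (i).** Apply Lemma 1 with $E=1/\alpha$, $\psi_1=re_1$ and $\psi=\Delta e_1$. It gives $L\le\rho^2\mathbb E_{\psi_1}\tau/2$.

For the upper bound, choose $m$ with $1\ll m\rho^2\ll L$. In the case $\log2q=o(L)$, also require $\log2q\ll m\rho^2$. Theorem 1 gives $G'\sim G\sim m\rho^2/2$. Then (13) with $b=L$ equals $(1+o(1))2L/\rho^2$.

**Part (ii), upper bound.** The hypotheses imply $\Delta\to0$. By (12), a first batch of $n$ runs has $G\ge L$ for some $n$ with
$$h^2/2=L+(2+o(1))\sqrt{L\log q}.$$
At $\psi=0$, its log e-value is $G-U-\{J-\gamma^2B^2/(2n_2)\}$. By (8), $\mathbb E_0|U|\le\sqrt{2G}\le h$. By (5), the positive part of the term in braces has mean at most $\sigma^2n_1/n_2=O(h/u)$. The expected shortfall from $L$ is thus $O(h)$.

Continue with batches of $m=\lceil16u^2/\Delta^2\rceil$ runs. By (9), each has growth at least $m\Delta^2/20>1$. By (13), the expected number of further runs is
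$$O\{(h+u^2)/\Delta^2\}=o(\sqrt{L\log q}/\Delta^2).$$
Hence $N_\alpha(\Delta)\le2\Delta^{-2}\{L+(2+o(1))\sqrt{L\log q}\}$.

**Part (ii), lower bound.** Put $n=\lceil2L/\Delta^2\rceil$. By the upper bound, we need only consider procedures with $\mathbb E_0\tau\le(1+o(1))n$.

Fix $\delta\in(0,1)$ and put $t=\lfloor2(1-\delta)L/\Delta^2\rfloor$. On the event $\{\Delta S_{t,1}\ge-\delta L/2\}$ we have $\ell_t(\Delta e_1)\ge-L+\delta L/2$. The level constraint at $\Delta e_1$, a change of measure and Chebyshev's inequality give
$$\mathbb P_0(\tau\le t)\le e^{-\delta L/2}+8/(\delta^2L)\to0.$$
So $\mathbb E_0(n-\tau)_+=o(n)$, and therefore $\mathbb E_0|\tau-n|=o(n)$. Lemma A.2 with $E=1/\alpha$ now yields
$$\tfrac12\Delta^2\mathbb E_0\tau\ge L+(2-o(1))\sqrt{L\log q}.$$
Since $\log q=o(\sqrt{L\log q})$, the two bounds give the stated formula. ∎
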